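# Step-size limits of accelerated average vector field methods and how to remove them

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak discrete gradients turn accelerated gradient flows into optimization methods with guaranteed rates. When a convex term is discretized by the average vector field (AVF), the known guarantee requires that term to be smooth and restricts the step size, although the method is implicit. We determine how much of this restriction is real. For convex $L$-smooth objectives, the existing AVF scheme has the exact step-size limit $2/\sqrt L$. On $|x|$ it fails to converge, from an interval of initial points, for every step size. We then classify, in dimension at least three, the linear averaging rules in the plane of one step that keep the standard Lyapunov function nonincreasing for every convex regularizer. One of them is the AVF on a different segment. It attains accelerated rates for every real-valued convex regularizer, including the $L^1$ norm. Finally, for the convex flow, a one-step method that preserves this monotonicity and only samples derivatives at boundedly many points has order at most one. In contrast, we construct implicit averaged schemes of every odd order (for smooth objectives and positive times) that preserve it for all step sizes and all real-valued convex objectives.

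**Keywords** Convex optimization · Discrete gradient · Average vector field · Lyapunov function · Order barrier

## 1 Introduction

We study the minimization of a convex function $f:\mathbb R^d\to\mathbb R$, often written as $f=f_1+f_2$ with a smooth part $f_1$ and a regularizer $f_2$. Nesterov's accelerated methods for this problem are modeled by the flows [1, 2]

$$\dot x=\frac2t(v-x),\qquad \dot v=-\frac t2\nabla f(x)\qquad(\text{convex } f),\tag{1}$$

$$\dot x=\sqrt\mu\,(v-x),\qquad \dot v=\sqrt\mu\,\big(x-v-\nabla f(x)/\mu\big)\qquad(\mu\text{-strongly convex } f).\tag{2}$$

Their convergence rates follow from Lyapunov functions. Ushiyama, Sato and Matsuo [3] introduced weak discrete gradients (wDGs) to carry these proofs over to discrete time. In [4] they examined the resulting implicit methods. One of these, AVFEX, treats $f_1$ explicitly and $f_2$ by the average vector field (AVF) [5].

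One expects an implicit treatment of $f_2$ to free the step size $h$ from the stiffness of $f_2$. The guarantee for AVFEX does not do so. In the convex case it requires $h^2(L_1+L_2/3)\le1$, where $L_i$ is the smoothness constant of $f_i$. For the $L^1$ regularizer, the AVF is given up altogether [4, Sect. 4.2]. Among the wDGs listed in [4], only the implicit Euler rule has no such restriction.

This raises three issues.

1. **Is the restriction real?** It can be relaxed to $h^2(L_1+L_2/4)\le1$, but AVFEX can diverge as soon as $h^2L_2>4$. On $f(x)=|x|$, its error tends to $h^2/8$ from all small positive initial points.
2. **Which averages are free of it?** We characterize the linear averaging rules in the plane of one step that preserve the Lyapunov inequality for every convex $f_2$, when $d\ge3$. The AVF between $x^{(k)}$ and $v^{(k+1)}$ is one of them. It gives accelerated rates for all real-valued convex regularizers, in every dimension.
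3. **How accurate can such a scheme be?** For (1), sampling derivatives at boundedly many points limits a Lyapunov-preserving one-step method to order one. Exact averages along curves give every odd order, for both flows, with no step-size restriction.

Sections 3, 4 and 5 treat these issues in turn. The proofs are in Appendix A.

Let us first describe the closest earlier work. Nonaccelerated rates for the AVF on smooth functions were proved in [6]. The wDG framework has since been carried to manifolds [7], and to nonsmooth terms by a proximal step [8]. FISTA [9] and the methods of Auslender–Teboulle [10] and Tseng [11] correspond to two point masses in our classification. We follow their standard analysis for the explicit part $f_1$. We know of no earlier accelerated guarantee for the AVF of a nonsmooth function.

Runge–Kutta discretizations of accelerated flows were analyzed under higher smoothness and small steps in [12]. That many discretizations fail to inherit a Lyapunov function is discussed in [13]. High-order methods that conserve or dissipate an energy are well established [14–16], and our construction uses the discontinuous Galerkin idea of [16, 17]. The difference here is that the Lyapunov function involves the unknown minimizer, and its monotonicity gives a rate that is uniform in the stiffness.

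Throughout, convex functions are real-valued, $f$ has a minimizer $x^*$, and $f^*=f(x^*)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$, and we allow $\mu=0$.

## 2 Preliminary: weak discrete gradients and the AVF

**Definition 1** ([3]) A map $\bar\nabla f$ with $\bar\nabla f(x,x)=\nabla f(x)$ is a *wDG with parameters* $(\alpha,\beta,\gamma)$, where $\alpha\geq0$ and $\beta+\gamma\geq 0$, if for all $x,y,z$

$$f(y)-f(x)\le\langle\bar\nabla f(y,z),y-x\rangle+\alpha\|y-z\|^2-\beta\|z-x\|^2-\gamma\|y-x\|^2 .$$

The AVF is

$$\nabla_{\rm AVF}f(y,z)=\int_0^1\nabla f\big(z+r(y-z)\big)\,dr .$$

In one dimension it is the divided difference $(f(y)-f(z))/(y-z)$, which also makes sense for nonsmooth $f$. For $L$-smooth, $\mu$-strongly convex $f$, the parameters given in [4, Proposition 1] are $(L/6+\mu/12,\ \mu/4,\ \mu/4)$.

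We take the convex AVFEX scheme [4, Eq. (12)] with $v^{(0)}=x^{(0)}=x_0$ and eliminate $v^{(k)}$. It becomes

$$\begin{cases}x^{(k+1)}=z^{(k)}-s_k\big(\nabla f_1(z^{(k)})+\nabla_{\rm AVF}f_2(x^{(k+1)},z^{(k)})\big),\\ z^{(k)}=x^{(k)}+b_k\big(x^{(k)}-x^{(k-1)}\big),\qquad z^{(0)}=x_0,\end{cases}\tag{3}$$

where

$$s_k=h^2\Big(\frac{2k+1}{2k+2}\Big)^2,\qquad b_k=\frac{(2k+1)(k-1)^2}{(2k-1)(k+1)^2}.$$

Thus $s_k$ increases from $h^2/4$ to $h^2$. Also $b_1=0$, $0\le b_k<1$ and $b_k\to1$.

**Proposition 1** ([4, Proposition 2 and Sect. 4.1]) *Let $f_1$ be convex and $L_1$-smooth, and let $\nabla_{\rm AVF}f_2$ be a wDG with parameters $(\alpha,0,0)$. If $h^2(L_1+2\alpha)\le1$, then (3) satisfies*

$$f(x^{(k)})-f^*\le\frac{2\|x_0-x^*\|^2}{(kh)^2}.\tag{4}$$

To treat both flows together, we use a weight $A$ as the time variable (cf. [2]). Let $\sigma(A)$ be an affine function of slope $\mu$, and let primes denote $d/dA$. Consider

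$$(Ax)'=v,\qquad(\sigma v)'=\mu x-\nabla f(x).\tag{5}$$

This is (1) for $A=t^2/4$, $\sigma=1$, $\mu=0$. It is (2) for $A=e^{\sqrt\mu t}$, $\sigma=\mu A$. The Lyapunov function is

$$E=A\big(f(x)-f^*\big)+\frac\sigma2\|v-x^*\|^2 .$$

For a grid $0\le A_0<A_1<\cdots$ we put

$$a_k=A_{k+1}-A_k,\qquad\theta_k=a_k/A_{k+1},\qquad\sigma_k=\sigma(A_k),$$

and we assume $\sigma_0>0$. We write $E_k$ for the value of $E$ at $(A_k,x^{(k)},v^{(k)})$. If $E_k$ is nonincreasing, then $f(x^{(k)})-f^*\le E_0/A_k$.

## 3 Limits of the AVFEX scheme

### 3.1 Smooth regularizers

**Theorem 1**

1. *If $f$ is $L$-smooth and $\mu$-strongly convex, then $\nabla_{\rm AVF}f$ is a wDG with parameters $((L+\mu)/8,\ \mu/4,\ \mu/4)$. For these $\beta,\gamma$, no smaller $\alpha$ is valid on the whole class.*
2. *If $f_i$ is convex and $L_i$-smooth for $i=1,2$, and $h^2(L_1+L_2/4)\le1$, then (3) satisfies (4).*
3. *If $h^2L_2>4$, there is a convex $L_2$-smooth quadratic $f_2$ on $\mathbb R$ such that (3) with $f_1=0$ gives $|x^{(k)}|\to\infty$ for every $x_0\ne0$.*

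Hence, when the whole objective is treated by the AVF, the step-size limit is exactly $2/\sqrt L$. The previous guarantee was $\sqrt{3/L}$. Item 1 also improves the strongly convex factor obtained from [4, Proposition 3], from $1-\sqrt{3\mu/(L+2\mu)}$ to $1-\sqrt{4\mu/(L+3\mu)}$.

### 3.2 The $L^1$ regularizer

For nonsmooth $f_2$, no step size is small enough. A natural repair is to average between consecutive iterates, as in classical discrete gradient methods. This does not restore acceleration either.

**Theorem 2** *Let $f_1=0$ and $f_2(x)=|x|$ on $\mathbb R$. Let $h>0$ and $0<x_0<h^2/12$.*

1. *The scheme (3) satisfies $f(x^{(k)})-f^*\to h^2/8$.*
2. *If $\nabla_{\rm AVF}f_2(x^{(k+1)},z^{(k)})$ is replaced by $\nabla_{\rm AVF}f_2(x^{(k+1)},x^{(k)})$, then $k\big(f(x^{(k)})-f^*\big)\to h^2/8$.*

In one dimension, the Gonzalez and Itoh–Abe discrete gradients also equal the divided difference. Theorem 2 and item 3 of Theorem 1 therefore apply to them too.

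## 4 Variants for nonsmooth regularizers

### 4.1 Target methods

Let $f_1$ be $L$-smooth and $\mu$-strongly convex, and let $f_2$ be convex. We consider

$$\begin{cases}z^{(k)}=x^{(k)}+\tau_k\big(v^{(k)}-x^{(k)}\big),\qquad \tau_k=\dfrac{\theta_k\sigma_k}{\sigma_k+\mu\theta_kA_k},\\[2mm] \sigma_{k+1}v^{(k+1)}=\sigma_kv^{(k)}+a_k\big(\mu z^{(k)}-\nabla f_1(z^{(k)})-\bar g\big),\\[1mm] x^{(k+1)}=x^{(k)}+\theta_k\big(v^{(k+1)}-x^{(k)}\big),\end{cases}\tag{6}$$

under the usual step condition for the explicit part,

$$La_k^2\le A_{k+1}\sigma_{k+1}.\tag{7}$$

The vector $\bar g$ is an average of $\nabla f_2$ over the plane of the step:

$$\bar g=\int\nabla f_2\Big(x^{(k)}+r\big(v^{(k+1)}-x^{(k)}\big)+u\big(v^{(k)}-v^{(k+1)}\big)\Big)\,d\nu(r,u).\tag{8}$$

Here $\nu$ is a finite signed measure on $\mathbb R^2$ with compact support and total mass one. It may depend on $k$, but not on $f_2$ or the iterates. For nonsmooth $f_2$, the integrand is any Borel selection of subgradients.

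The point mass at $(\theta_k,0)$ gives the implicit–explicit (IMEX) methods of [4]. For $\mu=0$, the uniform measure on the segment from $(\tau_k,\tau_k)$ to $(\theta_k,0)$ gives AVFEX. Quadrature rules with negative weights or extrapolated nodes are also included.

### 4.2 Classification

**Definition 2** Let $0<\theta\le1$. The measure $\nu$ is *$\theta$-admissible* if it is a probability measure on $[0,1]\times\{0\}$, which we identify with $[0,1]$, and

$$\nu([0,r])\le\frac{(1-\theta)\,r}{\theta\,(1-r)}\qquad(0\le r<\theta).\tag{9}$$

**Theorem 3** *Fix $f_1$ and a step $A_k<A_{k+1}$ satisfying (7).*

1. *Let $\nu$ be $\theta_k$-admissible. For every convex $f_2:\mathbb R^d\to\mathbb R$, the scheme (6) determines a unique $(x^{(k+1)},v^{(k+1)})$, and $E_{k+1}\le E_k$.*
2. *Conversely, let $d\ge3$. Suppose that $E_{k+1}\le E_k$ for every solution of (6), from every state and for every convex $f_2$ with Lipschitz gradient. Then $\nu$ is $\theta_k$-admissible.*

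So the regularizer must be sampled on the segment $[x^{(k)},v^{(k+1)}]$. The segment $[z^{(k)},x^{(k+1)}]$ used by AVFEX generically meets it only at $x^{(k+1)}$. Among all averages over the latter segment, the implicit Euler rule is therefore the only admissible one.

Every point mass at $r\in[\theta,1]$ is admissible. The case $r=\theta$ corresponds to FISTA, and $r=1$ to [10, 11]. For $\theta<1$, equality in (9) defines the extremal measure

$$d\nu_\theta=\frac{1-\theta}{\theta(1-r)^2}\,dr\qquad\text{on }[0,\theta].\tag{10}$$

### 4.3 An accelerated AVF method

For $\theta<1$, the uniform measure on $[0,c]$ is admissible exactly when

$$\frac\theta{1-\theta}\le c\le1 .$$

The rule in item 2 of Theorem 2 has $c=\theta_k$ and narrowly misses this range. Lengthening its segment by the factor $1/(1-\theta_k)=1+O(1/k)$ makes it admissible. The simplest admissible choice is $c=1$.

**Corollary 1** *Let $f_2:\mathbb R^d\to\mathbb R$ be any convex function, and use (6) with*

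$$\bar g=\nabla_{\rm AVF}f_2\big(v^{(k+1)},x^{(k)}\big).$$

1. *(Convex case) If $\mu=0$, $\sigma=1$, $A_k=h^2(k+3)^2/4$ and $h^2L\le1$, then*
$$f(x^{(k)})-f^*\le\frac{9\big(f(x^{(0)})-f^*\big)+2\|v^{(0)}-x^*\|^2/h^2}{(k+3)^2}.$$
2. *(Strongly convex case) If $\mu>0$, $\sigma=\mu A$ and $A_k=(1-\theta)^{-k}$ with $\theta=\min\{1/2,\sqrt{\mu/L}\}$, then*
$$f(x^{(k)})-f^*\le(1-\theta)^k\Big(f(x^{(0)})-f^*+\frac\mu2\|v^{(0)}-x^*\|^2\Big).$$

Indeed, in both cases (7) holds and $\theta_k\le1/2$, so Theorem 3 applies. No smoothness or Lipschitz constant of $f_2$ enters.

For $f_2=\lambda\|\cdot\|_1$ the step has a closed form. Let $y$ be the value of $v^{(k+1)}$ obtained from (6) with $\bar g=0$. Put $\kappa=a_k\lambda/\sigma_{k+1}$ and $x=x^{(k)}$. For $x_i\ge0$,

$$v_i^{(k+1)}=\begin{cases}y_i-\kappa,&y_i\ge\kappa,\\[1mm] \frac12\Big(y_i+x_i+\kappa-\sqrt{(y_i+x_i+\kappa)^2+4x_i(\kappa-y_i)}\Big),&y_i<\kappa.\end{cases}$$

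The case $x_i<0$ follows by symmetry. Like soft thresholding, this costs $O(d)$ operations.

## 5 Schemes of higher order

### 5.1 An order barrier

Call a one-step method an *$N$-point method* if it has the following property. For each of its steps on $f$, there is a set $S$ of at most $N$ points such that the same step is also a step on every $\tilde f$ with $\nabla\tilde f=\nabla f$ near $S$.

This covers explicit and implicit Runge–Kutta methods, partitioned methods such as those of [4, Appendix A], and methods that use higher derivatives. The coefficients and nodes may be chosen adaptively. Methods that use function values or exact averages are not covered.

**Theorem 4** *There are constants $c,C,\bar a>0$ with the following property. Consider an $N$-point method for (1), with $A_k=1$ and $a_k=a\le\bar a$. Suppose that all its steps satisfy $E_{k+1}\le E_k$ for all $f\in C^\infty(\mathbb R)$ with $\frac12\le f''\le\frac32$. Then, for $f(x)=x^2/2$, every step from $(x,v)=(0,1)$ has local error at least*

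$$\frac{c\,a^2}{N+1}-Ca^3 .$$

Thus order two is impossible with bounded $N$, however small the steps are.

### 5.2 Schemes of every odd order

Fix an integer $p\ge0$. For a continuous function $v$ on $[A_k,A_{k+1}]$, let $\mathcal Pv$ be the polynomial $w$ of degree at most $p$ such that

$$w(A_{k+1})=v(A_{k+1}),\qquad\int_{A_k}^{A_{k+1}}\sigma\,(w-v)\,A^j\,dA=0\quad(0\le j<p).\tag{11}$$

The scheme is (5) with $v$ replaced by $\mathcal Pv$ in the first equation:

$$\begin{cases}A\,x(A)=A_kx^{(k)}+\displaystyle\int_{A_k}^A\mathcal Pv,\\[2mm] \sigma(A)\,v(A)=\sigma_kv^{(k)}+\displaystyle\int_{A_k}^A(\mu x-g),\qquad g(A)\in\partial f(x(A)),\end{cases}\tag{12}$$

with $g$ measurable. We set $(x^{(k+1)},v^{(k+1)})=(x,v)(A_{k+1})$.

This is a finite-dimensional implicit problem for the $p+1$ vector coefficients of $\mathcal Pv$. For $p=0$ and $A_k>0$, it is (6) with $f_1=\frac\mu2\|\cdot\|^2$ and the extremal measure (10).

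**Theorem 5** *Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex with $\mu\ge0$, and let the step be arbitrary.*

1. *The system (12) has a solution.*
2. *Every solution satisfies $E_{k+1}\le E_k$.*
3. *If $f\in C^\infty$, every solution has local error $O(a_k^{2p+2})$ as $a_k\to0$, uniformly for $(A_k,x^{(k)},v^{(k)})$ in compact subsets of $(0,\infty)\times\mathbb R^{2d}$. That is, the scheme has order $2p+1$.*

Consequently, on any time grid $0=t_0<t_1<\cdots$, the scheme obeys the continuous-time bounds with unchanged constants:

$$f(x^{(k)})-f^*\le\frac{2\|v^{(0)}-x^*\|^2}{t_k^2}\quad\text{for (1)},\qquad f(x^{(k)})-f^*\le e^{-\sqrt\mu\,t_k}E_0\quad\text{for (2)}.$$

## 6 Summary and discussions

### 6.1 Issue 1: the step-size restriction

The dependence on $L_2$ belongs to the AVFEX scheme itself. When $f_1=0$, the step size of [4] can be enlarged by the factor $2/\sqrt3$ and no more. We have not determined the exact limit when both $L_1$ and $L_2$ are positive.

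### 6.2 Issue 2: admissible averages

The AVF can be used for nonsmooth regularizers once it is taken over an admissible segment. Theorem 3 classifies the rules that preserve the monotonicity of $E$. It does not assert that every other rule converges slowly. Theorem 2 does show an actual loss of rate for the two most natural inadmissible rules.

### 6.3 Issue 3: order of accuracy

Finitely many gradient samples leave an uncertainty of order $a^2/N$ in the increment of $f$, and a Lyapunov-preserving method must compensate for it. Exact averages remove this uncertainty. High order is then compatible with the continuous-time rate at every step size.

## 7 Concluding remarks

We have located the limits of the accelerated AVF scheme and given averaged schemes that are free of them. The results concern real-valued functions, so indicator functions are excluded. For $p\ge1$ we do not claim that (12) has a unique solution, or that it is cheap to solve. Whether these schemes save computing time on stiff problems remains to be tested.

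## Appendix A Proofs

### A.1 Proof of Theorem 1

*Item 1.* First let $\mu=0$ and $L>0$. Put $e=y-z\neq0$, $x_r=z+re$ and $g_r=\nabla f(x_r)$. Convex $L$-smooth functions satisfy [18, Theorem 2.1.5]

$$f(x)\ge f(x_r)+\langle g_r,x-x_r\rangle+\frac1{2L}\|g_r-\nabla f(x)\|^2 .$$

Integrating over $r\in[0,1]$ gives

$$f(y)-f(x)-\langle\nabla_{\rm AVF}f(y,z),y-x\rangle\le J-\frac V{2L},$$

where

$$J=\int_0^1\big(f(y)-f(x_r)-\langle g_r,y-x_r\rangle\big)dr,\qquad V=\int_0^1\|g_r-\nabla f(x)\|^2dr .$$

By convexity and smoothness, $0\le J\le L\|e\|^2/6$. Integration by parts gives

$$J=\int_0^1(2r-1)\langle g_r,e\rangle\,dr=\int_0^1(2r-1)\langle g_r-\nabla f(x),e\rangle\,dr .$$

Hence $J^2\le\|e\|^2V/3$ by the Cauchy–Schwarz inequality. Therefore

$$J-\frac V{2L}\le J-\frac{3J^2}{2L\|e\|^2}\le\Big(\frac16-\frac1{24}\Big)L\|e\|^2=\frac L8\|e\|^2,$$

because the middle expression increases for $J\le L\|e\|^2/3$. The cases $L=0$ and $e=0$ are immediate.

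For $\mu>0$, apply this to the convex $(L-\mu)$-smooth function $f-Q$, where $Q=\frac\mu2\|\cdot\|^2$. Then add the identity

$$Q(y)-Q(x)-\langle\nabla_{\rm AVF}Q(y,z),y-x\rangle=\frac\mu4\big(\|y-z\|^2-\|z-x\|^2-\|y-x\|^2\big).$$

This gives the stated parameters. The choice $f=\frac L2\|\cdot\|^2$, $x=(y+z)/2$ shows that $\alpha\ge(L+\mu)/8$ is necessary.

*Item 2.* Combine item 1 with Proposition 1.

*Item 3.* Choose $\lambda\le L_2$ with $4<h^2\lambda<8$, and let $f_2(x)=\lambda x^2/2$. Then

$$x^{(k+1)}=-\rho_kz^{(k)},\qquad\rho_k=\frac{s_k\lambda-2}{s_k\lambda+2}.$$

Since $s_0\lambda<2$, we have $x^{(1)}\ne0$. For $k\ge1$ we have $s_k\lambda>9/4$, so $\rho_k>0$. As $b_1=0$, the iterates alternate in sign from $k=1$ on. Thus $m_k=|x^{(k)}|>0$ satisfies

$$m_{k+1}=\rho_k\big((1+b_k)m_k+b_km_{k-1}\big)\ge\rho_k(1+2b_k)\min\{m_k,m_{k-1}\}.$$

The factor $\rho_k(1+2b_k)$ tends to $3(h^2\lambda-2)/(h^2\lambda+2)>1$. Hence $m_k\to\infty$. ∎

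### A.2 Proof of Theorem 2

Divided differences of a convex function are nondecreasing in each argument, so each implicit equation below has a unique solution. Write $m_k=|x^{(k)}|$.

*Item 1.* For $0<z<s$, the solution of $y=z-s(|y|-|z|)/(y-z)$ is $y=-G_s(z)$, where

$$z=\frac s2(\eta+\eta^2),\qquad G_s(z)=\frac s2(\eta-\eta^2),\qquad0<\eta<1 .$$

This parametrization gives four facts:

- $0<G_s(z)\le s/8$;
- $G_s$ increases on $(0,3s/8]$;
- $G_s(z)>z/3$ for $z<3s/8$;
- $G_s(z)\ge2z/3$ for $z\le3s/25$.

By induction and symmetry, the iterates alternate in sign, and for $k\ge1$

$$0<m_k\le\frac{s_{k-1}}8,\qquad|z^{(k)}|=(1+b_k)m_k+b_km_{k-1}\le\frac{3s_k}8,\qquad m_{k+1}=G_{s_k}(|z^{(k)}|).$$

Here $b_1=0$ is used for $k=1$. Once $b_k\ge1/2$, we obtain

$$m_{k+1}\ge G_{s_k}\big(\tfrac32m_k\big)\ge\min\{m_k,\ h^2/50\}.$$

Hence $m=\liminf m_k$ is positive, and $\limsup m_k\le h^2/8$. Taking lower limits in the recursion gives $m\ge G_{h^2}(3m)$. By the third fact, this is impossible if $m<h^2/8$. So $m_k\to h^2/8$.

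*Item 2.* Suppose that $x^{(k)}$ and $z^{(k)}$ are nonzero with the same sign, and that $|z^{(k)}|<s_k$. Then $x^{(k+1)}$ has the opposite sign, and the scheme reads

$$s_k(m_k-m_{k+1})=\big(|z^{(k)}|+m_{k+1}\big)(m_k+m_{k+1}).\tag{A1}$$

In particular $m_{k+1}<m_k$. Since $3m_0<s_0$, the supposition holds for all $k$ by induction.

Passing to the limit in (A1) gives $m_k\to0$. Dividing (A1) by $m_k+m_{k+1}$ then gives $m_{k+1}/m_k\to1$, and so $|z^{(k)}|/m_k\to3$. Finally, dividing (A1) by $s_km_km_{k+1}$ gives

$$\frac1{m_{k+1}}-\frac1{m_k}\to\frac8{h^2}.$$

Thus $km_k\to h^2/8$. ∎

### A.3 Proof of Theorem 3, item 1

Write $x,v,z,a,\theta$ for the quantities at step $k$, and $x^+,v^+$ for the new iterates.

*Solvability.* By (9), $\nu(\{0\})=0$. Define

$$\Psi(y)=\int\frac{f_2(x+r(y-x))-f_2(x)}r\,d\nu(r).$$

The integrands are convex and locally Lipschitz in $y$, uniformly in $r\in(0,1]$. For such integrands, the subdifferential of the integral is the set of integrals of measurable subgradient selections [19, Theorem 2.7.2]. Thus (8) means $\bar g\in\partial\Psi(v^+)$. The second line of (6) is then the optimality condition of a strongly convex problem, so it determines $v^+$ uniquely.

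*The key inequality.* We claim that for all $y$

$$f_2(x^+)-(1-\theta)f_2(x)-\theta f_2(y)\le\theta\langle\bar g,v^+-y\rangle .\tag{A2}$$

If $\theta=1$, then $\nu$ is the point mass at $1$, and (A2) is the subgradient inequality. So let $\theta<1$.

Put $x_r=x+r(v^+-x)$ and $\phi(r)=f_2(x_r)$. Let $g_r\in\partial f_2(x_r)$, $r\in[0,1]$, be the selection that defines $\bar g$. Then $\pi(r)=\langle g_r,v^+-x\rangle$ belongs to $\partial\phi(r)$. Define

$$T(r)=\phi(r)+(1-r)\pi(r)=f_2(x_r)+\langle g_r,v^+-x_r\rangle .$$

The subgradient inequality at $x_r$, integrated against $\nu$, gives

$$f_2(y)+\langle\bar g,v^+-y\rangle\ge\int T\,d\nu .$$

The function $T$ is nondecreasing, since for $r<\tilde r\le1$

$$T(\tilde r)\ge\phi(r)+(\tilde r-r)\pi(r)+(1-\tilde r)\pi(r)=T(r).$$

By (9), the distribution function of $\nu$ lies below that of $\nu_\theta$. Also $\pi=\phi'$ almost everywhere. Hence

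$$\theta\int T\,d\nu\ge\theta\int T\,d\nu_\theta=(1-\theta)\int_0^\theta\frac d{dr}\Big(\frac{\phi(r)}{1-r}\Big)dr=\phi(\theta)-(1-\theta)\phi(0).$$

This proves (A2).

*The Lyapunov inequality.* The scheme is translation invariant, so take $x^*=0$. Let $Q=\frac\mu2\|\cdot\|^2$, and for a function $F$ put

$$\Delta[F]=A_{k+1}F(x^+)-A_kF(x)-aF(0).$$

We use $A_{k+1}x^+=A_kx+av^+$. Convexity and $(L-\mu)$-smoothness of $f_1-Q$, inequality (A2), and direct expansion give, respectively,

$$\begin{aligned}\Delta[f_1-Q]&\le a\langle\nabla f_1(z)-\mu z,v^+\rangle+\tfrac{L-\mu}2A_{k+1}\|x^+-z\|^2,\\ \Delta[f_2]&\le a\langle\bar g,v^+\rangle,\\ \Delta[Q]&=\tfrac{\mu a}2\|v^+\|^2-\tfrac{\mu\theta A_k}2\|v^+-x\|^2 .\end{aligned}$$

By (6), the two inner-product terms add up to $\langle\sigma_kv-\sigma_{k+1}v^+,v^+\rangle$. Summing and using $\sigma_{k+1}=\sigma_k+\mu a$, we get

$$2(E_{k+1}-E_k)\le(L-\mu)A_{k+1}\|x^+-z\|^2-W,$$

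where $W=\sigma_k\|v^+-v\|^2+\mu\theta A_k\|v^+-x\|^2$.

Put $B=\sigma_k+\mu\theta A_k$. Then

$$x^+-z=\frac\theta B\big(\sigma_k(v^+-v)+\mu\theta A_k(v^+-x)\big),$$

so $\|x^+-z\|^2\le\theta^2W/B$ by Jensen's inequality. Finally, $(L-\mu)A_{k+1}\theta^2\le B$ is equivalent to (7). Hence $E_{k+1}\le E_k$. ∎

### A.4 Proof of Theorem 3, item 2

Take $x=0$, $v^+=e_1$ and $v=e_1+e_2$, where $e_i$ are the coordinate vectors. Then $x^+=\theta e_1$, and the node in (8) is $re_1+ue_2$. Write $\bar g[\varphi]$ for the average (8) of $\nabla\varphi$.

*Step 1: (A2) is necessary.* Let $\varphi$ have a Lipschitz gradient and a positive strong convexity constant. Put $\tilde\varphi=\varphi-\langle\bar g[\varphi],\cdot\rangle$. Choose $b$ so that the second line of (6) holds with $\bar g=b$, and set

$$f_2=M\tilde\varphi+\langle b,\cdot\rangle,\qquad M>0 .$$

Since $\nu$ has mass one, $\bar g[f_2]=b$. So the chosen points solve (6) for every $M$.

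As $M\to\infty$, the minimizer of $f_1+f_2$ tends to that of $\tilde\varphi$, by strong convexity. Divide $E_{k+1}-E_k\le0$ by $MA_{k+1}$ and pass to the limit:

$$\tilde\varphi(x^+)-(1-\theta)\tilde\varphi(x)-\theta\min\tilde\varphi\le0 .$$

This is (A2) for $\varphi$ and all $y$. By adding $\varepsilon\|\cdot\|^2$ and letting $\varepsilon\to0$, it extends to every convex $\varphi$ with Lipschitz gradient.

*Step 2: $\nu$ is nonnegative.* Denote the first two coordinates by $\xi$ and the third by $\zeta$. Let

$$\psi(\zeta)=\max_{0\le q\le1}\big(q\zeta-q^2/2\big),\qquad\text{so that}\qquad\psi'(\zeta)=\min\{1,\zeta_+\},$$

where $\zeta_+=\max\{\zeta,0\}$. Take $n\in C_c^\infty(\mathbb R^2)$ with $0\le n\le1$ and $\|\nabla^2n\|\le1$, and put

$$\varphi=\tfrac12\|\xi\|^2+\psi\big(\zeta+n(\xi)\big).$$

This function has a Lipschitz gradient. It is convex, being the maximum over $q\in[0,1]$ of the convex functions $\frac12\|\xi\|^2+qn(\xi)+q\zeta-q^2/2$.

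The third component of $\bar g[\varphi]$ is $\int n\,d\nu$. For $y=-Ke_3$ with $K\ge1$ we have $\varphi(y)=0$. Letting $K\to\infty$ in (A2) gives $\int n\,d\nu\ge0$. Every nonnegative test function is a multiple of such an $n$, so $\nu\ge0$.

*Step 3: the support and (9).* Let $\ell$ be a nonconstant affine function of $\xi$. Apply (A2) to $\varphi=\varepsilon\psi(\ell/\varepsilon)$ at a point $y$ with $\ell(y)=0$. Letting $\varepsilon\to0$, dominated convergence gives

$$\ell(x^+)_+-(1-\theta)\,\ell(x)_+\le\theta\,\nu(\{\ell>0\})\,\ell(v^+).$$

If $\ell<0$ on $[0,1]\times\{0\}$, this forces $\nu(\{\ell>0\})=0$. Such open half-planes cover the complement of the segment, so $\nu$ is supported on the segment.

Now take $\ell=\xi_1-r$ with $0\le r<\theta$. We obtain $\theta-r\le\theta(1-r)\,\nu((r,1])$, which is (9). ∎

### A.5 Proof of Theorem 4

For $f(x)=x^2/2$, the exact solution of (5) from $(A,x,v)=(1,0,1)$ satisfies $x(1+a)=a+O(a^2)$ and $E'=-x^2/2$. Hence $E$ changes by $O(a^3)$ over the step.

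Let $(x^+,v^+)$ be a step of the method, with error $e$ and sample set $S$. If $e\ge a/4$, the claim holds for small $\bar a$. Otherwise $x^+\ge a/2$. Since $E$ is locally Lipschitz,

$$E_{k+1}-E_k\ge-C_1(e+a^3)$$

with an absolute constant $C_1$.

The set $S$ divides $(0,x^+)$ into at most $N+1$ open intervals $I$. In each of them, choose a smooth nonnegative bump with compact support, slope at most $1/2$ in absolute value, and integral at least $|I|^2/16$. Let $b$ be the sum of these bumps, and set

$$\tilde f(x)=\frac{x^2}2+\int_0^xb .$$

Then $\frac12\le\tilde f''\le\frac32$, the minimizer is still $0$, and $\tilde f'=f'$ near $S$. So the same step is a step on $\tilde f$.

Replacing $f$ by $\tilde f$ leaves $E_k$ unchanged. It increases $E_{k+1}$ by at least

$$\sum_I\frac{|I|^2}{16}\ge\frac{(x^+)^2}{16(N+1)}\ge\frac{a^2}{64(N+1)}.$$

The hypothesis, applied to $\tilde f$, gives $C_1(e+a^3)\ge a^2/(64(N+1))$. ∎

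### A.6 Proof of Theorem 5

All integrals are over $[A_k,A_{k+1}]$, and $a=a_k$.

We first check that $\mathcal P$ is well defined. If $w$ solves (11) with $v=0$, then $w=(A_{k+1}-A)\tilde w$ with $\deg\tilde w<p$. Hence $\int\sigma\,(A_{k+1}-A)\|\tilde w\|^2=0$, and $w=0$. So the square linear system (11) is nonsingular.

After rescaling the interval to $[0,1]$, the weight is proportional to $1-c(1-r)$ for some $c\in[0,1]$. By compactness in $c$, we have $\|\mathcal Pv\|_\infty\le C_p\|v\|_\infty$ with $C_p$ independent of the step.

Normalize $x^*=0$ and $f^*=0$, and put $\varphi=f-\frac\mu2\|\cdot\|^2$. Then $\varphi$ is convex and $\varphi\ge\varphi(0)=0$. Write $w=\mathcal Pv$ and $q=g-\mu x\in\partial\varphi(x)$. The scheme becomes

$$Ax'=w-x,\qquad(\sigma v)'=-q .$$

*Item 2.* Let

$$D=\langle q,x\rangle-\varphi(x)=\sup_y\big(\langle q,y\rangle-\varphi(y)\big)\ge0 .$$

The function $\varphi(x(A))$ is Lipschitz. By the subgradient inequality, its derivative is $\langle q,x'\rangle$ almost everywhere. Hence

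$$\big(Af(x)\big)'=\langle q,w\rangle-D+\frac\mu2\|w\|^2-\frac\mu2\|w-x\|^2 .$$

Since $\deg w'<p$, (11) gives $\int\sigma\langle v,w'\rangle=\int\sigma\langle w,w'\rangle$. We integrate by parts twice and use $w(A_{k+1})=v^{(k+1)}$:

$$\begin{aligned}-\int\langle q,w\rangle&=\sigma_{k+1}\|v^{(k+1)}\|^2-\sigma_k\langle v^{(k)},w(A_k)\rangle-\int\sigma\langle w,w'\rangle\\ &=\frac{\sigma_{k+1}}2\|v^{(k+1)}\|^2-\frac{\sigma_k}2\|v^{(k)}\|^2+\frac{\sigma_k}2\|w(A_k)-v^{(k)}\|^2+\frac\mu2\int\|w\|^2 .\end{aligned}$$

Combining the last two displays yields

$$E_{k+1}+\int D\le E_k .\tag{A3}$$

*An a priori bound.* Let $K=\max_{\|y\|\le1}\varphi(y)$. Then $D\ge\|q\|-K$, so (A3) gives $\int\|q\|\le E_k+Ka$. Therefore

$$\|v\|_\infty\le\|v^{(k)}\|+\frac{E_k+Ka}{\sigma_k},\qquad\|x\|_\infty\le\max\big\{\|x^{(k)}\|,\ C_p\|v\|_\infty\big\}.\tag{A4}$$

*Item 1.* Suppose first that $\varphi$ is globally Lipschitz. A polynomial $w$ of degree at most $p$ determines $x$. Each measurable selection $q\in\partial\varphi(x)$ then determines $v$. Let $\Gamma(w)$ be the set of the resulting polynomials $\mathcal Pv$.

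The sets $\Gamma(w)$ are nonempty, convex and contained in a fixed ball. The graph of $\Gamma$ is closed. Indeed, if $w_j\to w$, then $x_j\to x$ uniformly, and a subsequence of the selections $q_j$ converges weakly in $L^2$ to some $q$. The integrated subgradient inequalities pass to the limit, so $q\in\partial\varphi(x)$ almost everywhere. Kakutani's theorem now gives a fixed point $w\in\Gamma(w)$, which solves (12).

For general $\varphi$, use

$$\varphi_M(x)=\inf_y\big(\varphi(y)+M\|x-y\|\big).$$

This function is convex and $M$-Lipschitz, and $0\le\varphi_M\le\varphi$. By (A4), the corresponding curves $x$ lie in an open ball independent of $M$. For large $M$ we have $\varphi_M=\varphi$ on that ball, so we obtain a solution for $\varphi$.

*Item 3.* The constants below are uniform over the compact set of data and over small $a$.

For $1\le j\le p$, subtract from $v$ its Taylor polynomial of degree $j-1$, which $\mathcal P$ reproduces. Markov's inequality for polynomials then gives

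$$\Big\|\frac{d^jw}{dA^j}\Big\|_\infty\le C\,\Big\|\frac{d^jv}{dA^j}\Big\|_\infty .$$

For $j>p$ the left side vanishes. So if $x$ and $v$ are bounded in $C^j$, then so is $w$. The differential equations then bound $x$ and $v$ in $C^{j+1}$. Starting from (A4), we obtain bounds in every $C^j$. In particular,

$$\|w-v\|_\infty=O(a^{p+1}).$$

The curve $Y=(x,v)$ solves (5), written as a system for $Y'$, with the defect $((w-v)/A,\,0)$. Let $\Phi(A,Y)$ be the exact flow from time $A$ to $A_{k+1}$. Differentiating $\Phi(A,Y(A))$ gives the Alekseev–Gröbner formula

$$Y(A_{k+1})-\Phi(A_k,Y(A_k))=\int\sigma\,R\,(w-v),\qquad R(A)=\frac{\partial_x\Phi(A,Y(A))}{A\,\sigma(A)} .$$

The matrix function $R$ is bounded in $C^p$. By (11), we may subtract from $R$ its Taylor polynomial of degree $p-1$ (nothing if $p=0$), which leaves $O(a^p)$. The local error is therefore

$$O(a\cdot a^p\cdot a^{p+1})=O(a^{2p+2}).\qquad∎$$
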